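\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Cost of the First Stage in Maximum Score Estimation under Joint Sign Restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Two-stage maximum score estimation recovers an index parameter from the sign of a
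nonparametrically identified function $h_0$. We determine how much of the first stage's curse of
dimensionality is unavoidable when $h_0$ is the minimum of $K$ conditional means, so that the
index is positive exactly when $K$ inequalities hold together. Suppose that outcomes are bounded,
the $d$ regressors have a density bounded away from zero on a ball, the density and the means are
H\"older of known order $s\ge1$, all $K$ means are allowed to tie, and $h_0$ crosses zero with
slope bounded below. The minimax rate is then $n^{-s/(2s+d_K)}$, where $d_K=d-(d-1)/K$. This is
Horowitz's dimension-free rate for $K=1$. For $K\ge2$ it depends on $d$, but is polynomially faster
than the first-stage rate. One uniformly valid confidence set adapts, with no logarithmic loss, to
the number of inequalities that bind together. The rate extends to multi-index single-crossing
models. For a stochastic dominance restriction, which involves a continuum of inequalities, the
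first-stage exponent cannot be improved.

\medskip
\noindent\textbf{Keywords:} maximum score, two-stage estimation, minimax rate, moment
inequalities, single-crossing, discrete choice
\end{abstract}

\section{Introduction}

The maximum score method of \citet{m75,m85} identifies a unit vector $\theta_0\in\R^d$ from the
restriction
\begin{equation}\label{eq:sign}
h_0(x)\gtrless0\quad\Longleftrightarrow\quad x'\theta_0\gtrless0,
\end{equation}
where $h_0(x)=P(y=1\mid X=x)-\frac12$ for a binary choice $y$. Manski's estimator converges at rate
$n^{-1/3}$ \citep{kp}. Under smoothness of order $s$, the smoothed estimator of \citet{h92}
converges at rate $n^{-s/(2s+1)}$, which is optimal \citep{h93}. Neither rate involves $d$.

\citet{gxx} point out that \eqref{eq:sign} and its multi-index version can be used whenever $h_0$
is a known functional of the conditional distribution of the outcome. Their two-stage maximum
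score (TSMS) estimator aligns the index with the sign of a nonparametric estimate of $h_0$. The
rates they obtain for binary choice deteriorate with $d$. For a general twice differentiable $h_0$,
their explicit bound is the sup-norm rate $a_n$ of the first stage. In binary choice the
deterioration can be avoided, since Horowitz's estimator has no first stage. When $h_0$ is not a
conditional mean, that route is closed. Is the dimension of the first stage then a cost that every
estimator must pay, and if so, how large is the cost?

We answer this question for \emph{joint sign restrictions}, in which
\begin{equation}\label{eq:min}
h_0(x)=\min_{1\le k\le K}m_k(x),\qquad m(x)=\E[Y\mid X=x]\in\R^K.
\end{equation}
For example, let $y\in\{0,\dots,K\}$ be a multinomial choice and let
$Y_k=\ind\{y=0\}-\ind\{y=k\}$. Then \eqref{eq:sign} says that alternative $0$ is the most likely
choice exactly when the index is nonnegative, and it says nothing about how the other alternatives
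are ranked. With two alternatives this is Manski's model. The same structure arises when the types
for which one of $K+1$ randomized treatments is best form a half-space, or when the types for which
a treatment improves all of $K$ outcomes do.

\medskip
\noindent We assume bounded outcomes, a regressor density bounded away from zero on a ball,
H\"older smoothness of order $s\ge1$ for the density and for $m$, and a lower bound on the slope at
which $h_0$ crosses zero. Our procedures use $s$ and the constant $M$ in these conditions. Our
lower bounds require $M$ to be large enough and the outcome space to permit ties among the $K$
means. There are three results.

First, the minimax rate for $\theta_0$ is
\begin{equation}\label{eq:main}
n^{-s/(2s+d_K)},\qquad d_K=1+\Big(1-\frac1K\Big)(d-1).
\end{equation}
Thus the direction normal to the hyperplane $x'\theta_0=0$ is always paid for, together with the
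fraction $1-1/K$ of the $d-1$ directions along it. With $s=2$, the rate is $n^{-2/5}$ for two
alternatives and $n^{-4/(d+9)}$ for three. The lower bound holds even if the regressors are known
to be uniform and $h_0$ is itself smooth. The upper bound is attained by a two-stage estimator
that averages products of independent first-stage estimates, instead of their minimum.

Second, the cost depends on how many inequalities bind together, and this number need not be
known. We construct a confidence set that is asymptotically valid uniformly over the model. Its
diameter has the order \eqref{eq:main} with $\kappa$ in place of $K$ whenever no more than $\kappa$
of the means vanish together on an open part of the hyperplane.

Third, with $J$ indexes the effective dimension is $Jd_K$. For $K\ge2$ the upper bound also covers
the minimum of $K$ smooth nonlinear functions of conditional means, and the smallest eigenvalue of
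a $K\times K$ matrix of such functions. The lower bound matches it when the functional contains
\eqref{eq:min} as an affine section. For a stochastic dominance restriction the minimax exponent is
that of the first stage. So no bound that covers all functionals can be polynomially better than
$O_p(a_n)$.

\medskip
\noindent Among papers that build on \citet{gxx}, \citet{cgw} obtain the rate $n^{-s/(2s+1)}$ for a
ReLU-based criterion. \citet{cg} show that, under their smoothness conditions, integrating a
nonparametric estimate over a submanifold removes the dimensions along the submanifold from the
rate. This corresponds to $K=1$, and our contribution is the case $K\ge2$. Other recent work on
binary maximum score treats growing dimension \citep{mbr} and root-$n$ estimation under additional
restrictions \citep{llsw}. Minima of conditional means are central to intersection bounds
\citep{clr}, and \citet{hp} show that such functionals admit no regular estimators at ties.
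Our adaptive procedure uses moment selection in the spirit of \citet{as}.

The closest statistical precedent is \citet{lns}. They show that the $L_r$ norm of a univariate
signal in white noise can be estimated at rate $n^{-s/(2s+1-1/r)}$ when $r$ is an even integer, and
only logarithmically faster than the signal otherwise; see also \citet{jn}. We borrow from this
literature the pairing of unbiased polynomial estimators with moment-matching priors. The usual
priors are independent across disjoint cells, and they do not apply directly here, because the
minimum of $K$ smooth functions has to vanish at \emph{every} point of a hyperplane. We use
dependent priors instead, built from a hypergraph version of the measure that \citet{sh}
introduced for the Lov\'asz local lemma; see \citet{ss} and \citet{gmpst}. We compare the resulting
mixtures through a standard zero-freeness argument \citep{kopr,dob} and truncation of the Taylor
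series of a logarithm, as in \citet{bar}.

\section{Joint Sign Restrictions with a Single Index}\label{sec:single}

We begin with one index, where all the main ideas appear. To avoid repetition in Section
\ref{sec:multi}, we write $J$ for the number of indexes and $D=Jd$ for the dimension of $X$. In this
section $J=1$ and $D=d$.

\subsection{Model Setup}

Fix integers $d\ge2$ and $K\ge1$, and real numbers $s\ge1$ and $M\ge1$. Let $\cX$ be the closed unit
ball of $\R^D$. The norm $\norm{\cdot}_{C^s}$ bounds the derivatives on $\cX$ up to order
$\lceil s\rceil-1$, and the H\"older constants of exponent $s-\lceil s\rceil+1$ of the highest
ones.

\begin{assumption}\label{a:basic}
The observations $(Y_i,X_i)_{i=1}^n$ are i.i.d., and:
\begin{itemize}
\item[(a)] $Y_i$ takes values in a given bounded set $\cY\subset\R^K$ whose convex hull contains
the origin in its interior.
\item[(b)] $X_i$ is supported on $\cX$, with a density $p$ satisfying $1/M\le p\le M$ there.
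\item[(c)] $p$ and every coordinate of $m$ have $C^s$ norm at most $M$.
\item[(d)] For some $\theta_0\in\Sp$, the function $h_0$ in \eqref{eq:min} satisfies
$h_0(x)\ge x'\theta_0/M$ when $x'\theta_0\ge0$, and $h_0(x)\le x'\theta_0/M$ when $x'\theta_0\le0$.
\end{itemize}
\end{assumption}

\noindent Let $\cP$ be the set of distributions satisfying Assumption \ref{a:basic}. Part (a) holds
in the multinomial example. Part (d) is \eqref{eq:sign} with a lower bound on the slope.

An estimator $\hat\theta$ \emph{attains} a rate $r_n$ on a class of distributions if
\[
\lim_{L\to\infty}\limsup_{n\to\infty}\ \sup_P P\big(\norm{\hat\theta-\theta_0}>Lr_n\big)=0,
\]
where the supremum is over the class. We call $r_n$ a \emph{lower bound} on the class if, for some
$c>0$,
\[
\liminf_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_P
P\big(\norm{\tilde\theta-\theta_0}\ge cr_n\big)\ge\frac13,
\]
where the infimum is over all estimators, including randomized ones. A rate with both properties
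is the \emph{minimax rate}. Throughout,
\begin{equation}\label{eq:scales}
b=n^{-\frac1{2s+Jd_K}},\quad r_n=b^s,\quad \tau=(nb^D)^{-1/2},\quad N=b^{-(D-J)},\quad
a_n=\Big(\frac{\log n}{n}\Big)^{\frac{s}{2s+D}}.
\end{equation}
Since $D-Jd_K=(D-J)/K$, these quantities satisfy
\begin{equation}\label{eq:balance}
N(r_n/\tau)^{2K}=1.
\end{equation}

\subsection{Asymptotic Theory}\label{sec:theory}

We first explain informally why \eqref{eq:balance} is the relevant balance. A kernel estimate with
bandwidth $b$ has bias of order $r_n$ and noise of order $\tau$. A hyperplane carries about $N$ such
estimates with disjoint windows. Where several means tie, the minimum of their estimates is biased
by order $\tau$, and averaging does not reduce this bias. The product $m_1\cdots m_K$ also vanishes
on the true hyperplane, and independent noise in its factors creates no bias. On a hyperplane that
is wrong by $r_n$, the product can be as small as $r_n^K$, while the noise in its average has order
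$\tau^K/\sqrt N$. These are equal under \eqref{eq:balance}.

Two corrections are needed to make this work. If one mean is zero and the others are large,
smoothing bias alone makes the product of order $r_n$, far above $r_n^K$. Large means also inflate
its variance. We handle the variance by weighting, and the bias by the following polynomial. It is
written for matrices; in this section they are diagonal, and determinants are products. For a
$K\times K$ matrix $V$ and $t>0$, put
\[
Q_t(V)=2\det(V+tI)-\det(V+3tI).
\]

\begin{lem}\label{l:poly}
Let $V$ be symmetric. (i) If $|\lmin(V)|\le t$, then $Q_t(V)\le0$. (ii) If $\lmin(V)\ge8Kt$, then
$Q_t(V)\ge\frac12\det V$.
\end{lem}

\noindent\emph{First stage.} Let $\phi$ be a smooth kernel supported in the unit ball of $\R^D$,
with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil-1$. From the first half
of the sample, compute the Nadaraya--Watson estimator $\bar m$ with kernel $\phi$ and bandwidth
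$a_n^{1/s}$. From the second half, take disjoint subsamples $I_0,\dots,I_K$ whose sizes are
independent Poisson variables with mean $n'=n/(4K+4)$. They fail to fit with exponentially small
probability, in which case the output is arbitrary. Define
\begin{equation}\label{eq:first}
\hat V_j(x)=\frac1{n'b^D}\sum_{i\in I_j}\phi\Big(\frac{X_i-x}{b}\Big)\diag(Y_i),\qquad j=0,\dots,K.
\end{equation}
Let $\hat V(x)$ be the matrix whose $j$th row is the $j$th row of $\hat V_j(x)$, $j=1,\dots,K$. For a
symmetric $V$ with eigenvalues $\lambda_k$, let $W(V)=\prod_k(\tau+|\lambda_k|)$. With $t=C_0r_n$
for a constant $C_0$, set
\[
B(x)=\begin{cases}
Q_t(\hat V(x))/W(\hat V_0(x)),&\tau\le1,\\
Q_t(\hat V(x))/\tau^K,&\tau>1.
\end{cases}
\]
The second case arises in high dimension, where most kernel windows are empty.

\medskip
\noindent\emph{Second stage.} Let $\Theta_n$ be a maximal $r_n$-separated subset of $\Sp$. For each
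$\theta\in\Theta_n$, let $\mathcal A_\theta$ consist of the vectors of an orthonormal basis of
$\theta^\perp$ and their negatives. View $x$ as a $J\times d$ matrix with rows $x_j'$. For
$a\in\mathcal A_\theta$, consider the \emph{patch}
\begin{equation}\label{eq:patch}
\Big\{x:\ x_j'\theta=0\ \text{ and }\ \Big\lVert x_j-\frac{a}{4\sqrt J}\Big\rVert\le\frac1{8\sqrt D}
\ \text{ for all }j\Big\}.
\end{equation}
Choose a maximal $3b$-separated subset $\mathcal N(\theta,a)$ of the patch, and call its points
\emph{nodes}. Put
\[
T(\theta,a)=\frac1{\sqrt N}\sum_{x\in\mathcal N(\theta,a)}B(x),\qquad
S_n(\theta)=\max_{a\in\mathcal A_\theta}T(\theta,a).
\]
To distinguish $\theta$ from $-\theta$, let $\bar h=\min_k\bar m_k$, let $x_\theta$ have all rows
equal to $\theta'/(2\sqrt J)$, and reset $S_n(\theta)=+\infty$ if $\bar h(x_\theta)<0$. Extend $S_n$
to $\Sp$ by its value at a nearest point of $\Theta_n$, with a fixed rule for ties. The estimator
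$\hat\theta$ is a minimizer of $S_n$.

\begin{lem}\label{l:crit}
Let $C_0$ be a sufficiently large constant, depending only on the model constants and $\phi$. There
is $C<\infty$ such that, for every $\gamma>0$,
\begin{itemize}
\item[(i)] $\limsup_n\sup_{P\in\cP}P(S_n(\theta_0)>\gamma)\le C/\gamma^2$;
\item[(ii)] $\lim_{L\to\infty}\limsup_n\sup_{P\in\cP}
P\big(\inf_{\norm{\theta-\theta_0}\ge Lr_n}S_n(\theta)\le\gamma\big)=0$.
\end{itemize}
\end{lem}

\medskip
\noindent We turn to the lower bound. We take $m_k$ to be a common function $h$ plus a random sum
of nonnegative bumps of width $b$. If no point is covered by bumps in all $K$ coordinates, the
minimum is exactly $h$. To conceal a rotation of the hyperplane, the possible bumps have to form a
partition of unity along it, so they overlap. Independent heights would then cover some point in
all coordinates. The next lemma provides heights that never do so, and that still absorb a shift
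in all moments of order below $K$.

\begin{lem}\label{l:field}
There is $\beta_*\in(0,1]$, depending only on $K$ and $D$, with the following property. For every
finite $\cZ\subset\Z^D$ there are random arrays $\xi^\beta=(\xi^\beta_{z,k})_{z\in\cZ,k\le K}$ with
entries in $\{0,\dots,K-1\}$, one for each $\beta\in[-\beta_*,\beta_*]^{\cZ}$, such that:
\begin{itemize}
\item[(i)] $\prod_{k=1}^K\xi^\beta_{z_k,k}=0$ almost surely whenever
$\max_{k,l}\norm{z_k-z_l}_\infty\le3$;
\item[(ii)] the subarrays over two subsets of $\cZ$ at sup-distance greater than $3$ are
independent;
\item[(iii)] the mixed moments of $(\xi^\beta_{z,k}+\beta_z)_{z,k}$ of order at most $K-1$ do not
depend on $\beta$.
\end{itemize}
\end{lem}

Because these heights are dependent, the likelihood of the mixture does not factor over cells. The
following comparison replaces that factorization. Let $P_*$ be a distribution of $(Y,X)$ with $X$
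uniform on $\cX$. Let $\sigma(Y,X)\in\R^K$ be bounded with $\E_*[\sigma\mid X]=0$. For small
$g:\cX\to\R^K$, put $dP_g=(1+\sigma'g)\,dP_*$. Tile $\R^D$ by cubes of side $b$.

\begin{lem}\label{l:compare}
Fix $C_1<\infty$ and $\epsilon\in(0,1]$. For each $n$, let $g^0,g^1$ be random functions such that:
\begin{itemize}
\item[(a)] each is bounded by $C_1\epsilon r_n$, vanishes outside a nonrandom set of at most
$C_1N$ cubes, and has at most $C_1$ possible restrictions to any cube;
\item[(b)] the restrictions of each to two sets more than $C_1b$ apart are independent;
\item[(c)] $\E\prod_{l=1}^jg^0_{k_l}(x_l)=\E\prod_{l=1}^jg^1_{k_l}(x_l)$ for all $j\le K-1$, all
points $x_l$ and all coordinates $k_l$.
\end{itemize}
Then the mixtures $\bar P_i=\E P_{g^i}^{\otimes n}$ satisfy
$\limsup_n\mathrm{TV}(\bar P_0,\bar P_1)\le C\epsilon^K$, where $C$ does not depend on $\epsilon$.
\end{lem}

\noindent Lemma \ref{l:crit} gives the first half of the main theorem, and Lemmas \ref{l:field} and
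\ref{l:compare} give the second.

\begin{thm}[Minimax Rate]\label{t:rate}
Let $r_n=n^{-s/(2s+d-(d-1)/K)}$.
\begin{itemize}
\item[(i)] With $C_0$ as in Lemma \ref{l:crit}, $\hat\theta$ attains $r_n$ on $\cP$.
\item[(ii)] If $M$ is sufficiently large, $r_n$ is a lower bound on $\cP$. It remains one on the
subclass in which $X$ is uniform and $\norm{h_0}_{C^s}\le M$.
\end{itemize}
\end{thm}

\noindent By the last statement, the loss relative to Horowitz's rate is not caused by kinks in
$h_0$. It comes from not knowing which inequality binds at which point. In the least favorable
distributions, the binding inequalities change on a scale too fine for the data to resolve.

\medskip
\noindent This suggests that faster rates are available when few inequalities are close to binding.
For $1\le\kappa\le K$ and $\eta\in(0,1]$, let $\cP_\kappa(\eta)$ consist of the $P\in\cP$ with the
following property. Within distance $1/(16\sqrt d)$ of every point of $\theta_0^\perp$ of norm at
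most $1/4$, there is a point of $\theta_0^\perp$ at which at most $\kappa$ coordinates of $m$ are
below $\eta$. In particular $\cP_K(\eta)=\cP$.

Suppose that no $\kappa+1$ coordinates of $m$ vanish together on a nonempty relatively open subset
of $\theta_0^\perp\cap\cX$. Then $P\in\cP_\kappa(\eta)$ for some $\eta$. Indeed, the points of the
hyperplane with more than $\kappa$ zero coordinates form a nowhere dense set, so we can choose a
finite net outside it and take $\eta$ below the positive coordinates of $m$ on the net.

Define $S_{n,\kappa}$ in the same way as $S_n$, with $\kappa$ in place of $K$ in
\eqref{eq:scales} and in both stages, and with two changes. At a node $x$, keep in
\eqref{eq:first} only the $\kappa$ coordinates of $Y_i$ for which $\bar m_k(x)$ is smallest. If
$\kappa<K$, set $B(x)=0$ unless the $(\kappa+1)$th smallest coordinate of $\bar m(x)$ exceeds the
smallest by more than $1/\log n$. Let
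\[
S_n^*=\max_{1\le\kappa\le K}S_{n,\kappa},\qquad
\hat\theta^*\in\arg\min_{\theta}S_n^*(\theta),\qquad
\hat{\mathcal C}=\{\theta\in\Sp:S_n^*(\theta)\le\gamma\}.
\]

\begin{thm}[Adaptive Estimation and Inference]\label{t:adapt}
Let $\alpha\in(0,1)$. There are constants $C_0$ and $\gamma$, depending only on $\alpha$, $\phi$ and
the model constants, such that:
\begin{itemize}
\item[(i)] $\liminf_n\inf_{P\in\cP}P(\theta_0\in\hat{\mathcal C})\ge1-\alpha$.
\item[(ii)] For every $\kappa$ and $\eta$, both $\norm{\hat\theta^*-\theta_0}$ and
$\sup_{\theta\in\hat{\mathcal C}}\norm{\theta-\theta_0}$ are $O_p(n^{-s/(2s+d_\kappa)})$, uniformly
on $\cP_\kappa(\eta)$.
\end{itemize}
If $M$ is sufficiently large and $\eta$ is sufficiently small, $n^{-s/(2s+d_\kappa)}$ is the minimax
rate on $\cP_\kappa(\eta)$.
\end{thm}

\noindent In particular, if no two inequalities bind together on an open part of the hyperplane,
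the confidence set shrinks at Horowitz's rate in every dimension. Its validity does not rest on
that condition.

\section{Multi-Index Single-Crossing Models}\label{sec:multi}

We now allow $J\ge1$ indexes, as in Section 3 of \citet{gxx}, and more general functionals. The
regressor $X$ is a $J\times d$ matrix, identified with a vector in $\R^D$. The outcome takes values
in a given bounded set $\cY\subset\R^q$, and $m(x)=\E[Y\mid X=x]$ takes values in a given compact set
$\cM$. Let $\Psi$ be a known twice continuously differentiable map from $\R^q$ to the symmetric
$K\times K$ matrices, and let
\[
h_0(x)=H(m(x)),\qquad H=\lmin\circ\Psi.
\]

\begin{assumption}[Single-Crossing]\label{a:multi}
The observations are i.i.d.\ and Assumption \ref{a:basic}(b) and (c) hold. For some
$\theta_0\in\Sp$ and all $x\in\cX$,
\begin{align*}
x_j'\theta_0\ge0\ \text{ for all }j\quad&\Longrightarrow\quad h_0(x)\ge\min_jx_j'\theta_0/M,\\
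x_j'\theta_0\le0\ \text{ for all }j\quad&\Longrightarrow\quad h_0(x)\le\max_jx_j'\theta_0/M.
\end{align*}
\end{assumption}

\noindent In this section $\cP$ denotes the resulting class. The next condition is used only for
the lower bound. It ensures that $K$ separate inequalities can bind together.

\begin{assumption}[Corner of Order $K$]\label{a:corner}
There is an affine map $\iota:\R^K\to\R^q$ such that $\iota(0)$ is interior to the convex hull of
$\cY$, and such that $\iota(v)\in\cM$ and $H(\iota(v))=\min_kv_k$ for all $v$ near the origin.
\end{assumption}

Section \ref{sec:single} is the case $J=1$, $\Psi=\diag$ and $\iota(v)=v$. For a nonlinear example,
take a binary response and $K+1$ treatments whose unknown propensity scores are at least a constant
smaller than $1/(K+1)$. The mean response $\mu_k(x)$ in arm $k$ is a ratio of conditional means, so
$h_0=\min_{k\ge1}(\mu_0-\mu_k)$ has the required form, after the ratios are extended smoothly outside
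a neighborhood of $\cM$. Assumption \ref{a:corner} holds with equal propensity scores,
$\mu_0=\frac12$ and $\mu_k=\frac12-v_k$. A non-diagonal $\Psi$ can express, for instance, that one
conditional covariance matrix dominates another.

The estimator needs two modifications. We put $\bar h=H(\bar m)$, and we replace $\diag(Y_i)$ in
\eqref{eq:first} by
\begin{equation}\label{eq:linear}
\Psi(\bar m(x))+\nabla\Psi(\bar m(x))[Y_i-\bar m(x)].
\end{equation}
The error of this linearization is $O_p(a_n^2)$. For $K\ge2$ we have $2d_K\ge d+1$, and hence
$a_n^2=o(r_n)$ in every dimension.

\begin{thm}[Minimax Rate with $J$ Indexes]\label{t:multi}
Let $r_n=n^{-s/(2s+Jd_K)}$.
\begin{itemize}
\item[(i)] Suppose that $K\ge2$ or that $\Psi$ is affine. Then Lemma \ref{l:crit} holds for the
modified criterion, and $\hat\theta$ attains $r_n$ on $\cP$.
\item[(ii)] Suppose that Assumption \ref{a:corner} holds and $M$ is sufficiently large. Then $r_n$
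is a lower bound on $\cP$, and on its subclass in which $X$ is uniform and $\norm{h_0}_{C^s}\le M$.
\end{itemize}
\end{thm}

As $K$ grows, $Jd_K$ increases to the full dimension $D$. This limit is reached by a natural
functional. Let $y\in[0,1]$ have conditional distribution function $F(\cdot\mid x)$, and let
\begin{equation}\label{eq:sd}
h_0(x)=\inf_{1/4\le t\le3/4}\{t-F(t\mid x)\}.
\end{equation}
Then $h_0(x)\ge0$ says that $y$ stochastically dominates a uniform benchmark over the benchmark's
interquartile range. Let $\cP_\infty$ be the class defined by Assumption \ref{a:multi} with this
$h_0$, where the smoothness condition on $m$ is replaced by $\sup_t\norm{F(t\mid\cdot)}_{C^s}\le M$.

\begin{thm}[Sharpness of the First-Stage Exponent]\label{t:sd}
The rate $a_n=(\log n/n)^{s/(2s+D)}$ is attainable on $\cP_\infty$. If $M$ is sufficiently large,
then $n^{-s/(2s+D)-\varepsilon}$ is a lower bound on $\cP_\infty$ for every $\varepsilon>0$.
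\end{thm}

\section{Conclusion}

Under the smoothness and slope conditions of this paper, a joint sign restriction on $K$
conditional means forces every estimator to pay for the fraction $1-1/K$ of the dimensions along
the identifying hyperplane, and a suitable two-stage estimator pays no more. The dimension-free
rate of binary choice and the first-stage rate of the general TSMS bound are the two ends of this
scale.

Several questions remain. Our upper bound does not cover a single nonlinear restriction, or
restrictions that mix maxima and minima. The procedures use a grid search and conservative
constants that depend on $s$ and $M$. A practical implementation would call for data-driven
critical values and a limit distribution, neither of which is derived here.

\appendix
\section*{Appendix}
\section{Proofs}

Unless stated otherwise, we work in the setting of Section \ref{sec:multi}. The letters $c$ and $C$
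denote positive constants that do not depend on $n$ or $P$, and $n$ is sufficiently large.
Regressors carry the Euclidean norm of $\R^D$, and $K\times K$ matrices carry the operator norm.

\subsection{A Lemma on Zero-Freeness}

The following is a crude form of a standard result \citep{kopr,dob}. We include its short proof.

\begin{lem}\label{l:zero}
Consider a finite graph with degrees at most $\Delta\ge1$, and put
$\epsilon_\Delta=(3\Delta^22^{\Delta+1})^{-1}$. Let $w$ be a complex function on sets of vertices
with $w(\emptyset)=1$ and $|w(S)|\le\epsilon_\Delta^{|S|}$. Suppose that $w(S\cup T)=w(S)w(T)$
whenever $S$ and $T$ are disjoint and no edge joins them. Then $Z(U)=\sum_{S\subset U}w(S)$ is
nonzero for every $U$, and
\[
\big|Z(U)/Z(U\setminus\{\omega\})-1\big|\le\tfrac12\qquad\text{for all }\omega\in U.
\]
In particular, $Z(U)>0$ if $w$ is real.
\end{lem}

\begin{proof}
Use induction on $|U|$, starting from $Z(\emptyset)=1$. Write $\bar S$ for $S$ together with its
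neighbors. Separating the connected component that contains $\omega$ gives
\[
Z(U)=Z(U\setminus\{\omega\})+\sum_{\omega\in S\subset U,\ S\text{ connected}}w(S)\,Z(U\setminus\bar S).
\]
Since $|\bar S|\le(\Delta+1)|S|$, the induction hypothesis yields
$|Z(U\setminus\bar S)|\le2^{(\Delta+1)|S|}|Z(U\setminus\{\omega\})|$. A connected set of size $j$
containing $\omega$ is the range of a walk of length $2j-2$ from $\omega$, so there are at most
$\Delta^{2j}$ such sets. The ratio therefore differs from one by at most $\sum_{j\ge1}3^{-j}=\frac12$.
\end{proof}

\subsection{Proof of Lemma \ref{l:poly}}

\begin{proof}
Let $\lambda_1\le\dots\le\lambda_K$ be the eigenvalues. In case (i), $0\le\lambda_k+t\le\lambda_k+3t$
for all $k$, and $2(\lambda_1+t)\le\lambda_1+3t$. Multiplying gives $Q_t(V)\le0$. In case (ii),
\[
\frac{\det(V+3tI)}{\det(V+tI)}\le\Big(1+\frac1{4K}\Big)^K<\frac32,
\]
so $Q_t(V)\ge\frac12\det(V+tI)\ge\frac12\det V$.
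\end{proof}

\subsection{Proof of Lemma \ref{l:crit} and Theorems \ref{t:rate}(i) and \ref{t:multi}(i)}
\label{sec:upper}

\begin{proof}
\emph{Step 1: the pilot estimator.} On $\{\norm x\le\frac12\}$, the numerator and denominator of
$\bar m$ estimate $pm$ and $p$ with bias $O(a_n)$. Bernstein's inequality on a polynomially fine grid,
together with the Lipschitz continuity of $\phi$, bounds their stochastic errors by $Ca_n$. Since
$p\ge1/M$, the event
\[
\sup_{\norm x\le1/2}\norm{\bar m(x)-m(x)}\le Ca_n
\]
has probability tending to one uniformly on $\cP$. We condition on a first half-sample in this
event. We also draw the Poisson subsamples from an infinite i.i.d.\ sequence, which changes all
probabilities by at most $e^{-cn}$. The subsamples are then independent Poisson processes.

Every index at $x_\theta$ equals $\theta'\theta_0/(2\sqrt J)$. By Assumption \ref{a:multi}, a grid
point therefore passes the check $\bar h(x_\theta)\ge0$ if $\theta'\theta_0\ge\frac12$, and fails it
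if $\theta'\theta_0\le-\frac12$.

Nodes have norm at most $3/8$, so their kernel windows lie in $\cX$. At a node $x$, let
$V=V(x)=\E\hat V_j(x)$, a symmetric matrix that does not depend on $j$. The expression
\eqref{eq:linear} is affine in $Y_i$ with bounded coefficients, and $p$ and $pm$ have bounded $C^s$
norms. Taylor expansion thus gives
\[
\norm{V-p(x)\Psi(m(x))}\le C(b^s+a_n^2),
\]
and the term $a_n^2$ is absent if $\Psi$ is affine. In either case covered by the theorem,
\begin{equation}\label{eq:bias}
|\lmin(V(x))-p(x)h_0(x)|\le C_2r_n,
\end{equation}
with $C_2$ independent of $C_0$.

\emph{Step 2: fluctuations.} Put $U_j=\norm{\hat V_j(x)-V}/\tau$. The cumulant of order $k\ge2$ of an
entry of $\hat V_j(x)$ is $O((nb^D)^{1-k})=O(\tau^{2k-2})$. Expressing central moments through
cumulants gives, for every even $\ell\ge2$,
\begin{equation}\label{eq:U}
\E U_j^\ell\le C_\ell\max(1,\tau^{\ell-2}).
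\end{equation}
By \eqref{eq:balance}, $t/\tau\to0$.

Suppose that $\tau\le1$. Adding a matrix $E$ changes each singular value by at most $\norm E$. Hence
\begin{equation}\label{eq:W}
|Q_t(\hat V)|\le CW(V)\Big(1+\sum_{j=1}^KU_j\Big)^K,\qquad
(1+U_0)^{-K}\le\frac{W(V)}{W(\hat V_0)}\le(1+U_0)^K,
\end{equation}
and every moment of $B(x)$ is bounded. Suppose instead that $\tau>1$. Since $V$ is bounded, Hadamard's
inequality gives $|B(x)|\le C\prod_{j=1}^K(1+U_j)$. By independence and \eqref{eq:U},
$\E|B(x)|^\ell\le C_\ell\tau^{K(\ell-2)}$. Moreover $\tau^K=r_n^K\sqrt N\le\sqrt N$. In both cases,
therefore,
\[
\E|B(x)|^\ell\le C_\ell N^{\ell/2-1}\qquad\text{for every even }\ell\ge2.
\]
A patch has dimension $D-J$, so it has between $cN$ and $CN$ nodes. Their windows are disjoint, so
the variables $B(x)$ are independent. Rosenthal's inequality states that independent centered
variables satisfy
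$\E|\sum Z_i|^\ell\le C_\ell\{(\sum\E Z_i^2)^{\ell/2}+\sum\E|Z_i|^\ell\}$. It yields
\begin{equation}\label{eq:moments}
\E|T(\theta,a)-\E T(\theta,a)|^\ell\le C_\ell
\end{equation}
for all $\theta\in\Theta_n$ and $a\in\mathcal A_\theta$.

\emph{Step 3: means.} The rows of $\hat V$ are independent and the determinant is linear in each
row, so $\E Q_t(\hat V)=Q_t(V)$. The denominator of $B(x)$ is independent of $\hat V$. Its reciprocal
has mean at least $c/W(V)$, by \eqref{eq:W} and Jensen's inequality if $\tau\le1$, and because
$W(V)\ge\tau^K$ if $\tau>1$. For positive definite $V$ we have
$\det V/W(V)=\prod_k\lambda_k/(\tau+\lambda_k)$. Lemma \ref{l:poly} now gives
\begin{align}
|\lmin(V)|\le t\quad&\Longrightarrow\quad\E B(x)\le0,\label{eq:null}\\
\lmin(V)\ge r\ge8Kt\quad&\Longrightarrow\quad\E B(x)\ge c\min(1,r/\tau)^K.\label{eq:alt}
\end{align}

\emph{Step 4: the true parameter.} The grid point $\theta_*$ assigned to $\theta_0$ is within $r_n$ of
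it, and passes the sign check. Each of its nodes is within $r_n$ of $\{x\in\cX:x\theta_0=0\}$. The
function $h_0$ is Lipschitz and vanishes on that set, so $|ph_0|\le C_3r_n$ at these nodes. Take
$C_0\ge C_2+C_3$. By \eqref{eq:bias} and \eqref{eq:null}, $\E T(\theta_*,a)\le0$ for all $a$. Part (i)
of the lemma follows from \eqref{eq:moments} with $\ell=2$.

\emph{Step 5: false parameters.} Let $\theta\in\Theta_n$ pass the sign check. Then
$\theta'\theta_0\ge-\frac12$, so the projection of $\theta_0$ on $\theta^\perp$ has length
$\psi\ge\frac12\norm{\theta-\theta_0}$. Some $a\in\mathcal A_\theta$ satisfies
$a'\theta_0\ge\psi/\sqrt d$. On the corresponding patch, for every $j$,
\begin{equation}\label{eq:geom}
x_j'\theta_0\ge\frac{\psi}{4\sqrt D}-\frac{\psi}{8\sqrt D}\ge\frac{\norm{\theta-\theta_0}}{16\sqrt D}.
\end{equation}
Write $\varrho=\norm{\theta-\theta_0}/r_n$. If $\varrho$ exceeds a sufficiently large constant,
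Assumption \ref{a:multi} and \eqref{eq:bias} give $\lmin(V(x))\ge c\varrho r_n\ge8Kt$ at all nodes of
this patch. By \eqref{eq:alt} and \eqref{eq:balance},
\begin{equation}\label{eq:drift}
\E T(\theta,a)\ge c\min(\sqrt N,\varrho^K)\ge c'\varrho^{1/(2s)}.
\end{equation}
The last inequality uses $\varrho\le2b^{-s}$ and $N\ge1/b$. Apply \eqref{eq:moments} with an even
$\ell\ge2sd$. For $\varrho$ above a constant depending on $\gamma$, we obtain
$P(S_n(\theta)\le\gamma)\le C\varrho^{-d}$. At most $C2^{j(d-1)}$ grid points have
$2^j\le\varrho<2^{j+1}$. A union bound over those with $\varrho\ge L-1$ shows that, for large $L$, the
probability in part (ii) is at most $C/L+o(1)$.

Finally, if $\norm{\hat\theta-\theta_0}>Lr_n$, then the event in (i) or the event in (ii) occurs.
Letting $n$, $L$ and $\gamma$ tend to infinity in this order proves that $\hat\theta$ attains $r_n$.
\end{proof}

\subsection{Proof of Lemma \ref{l:field}}

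\begin{proof}
For $K=1$ take $\xi^\beta=0$. Let $K\ge2$. Call $\omega=(z,k)$ a site, and join two distinct sites
$(z,k)$ and $(z',k')$ if $\norm{z-z'}_\infty\le3$. Degrees are at most $\Delta=K7^D$. Call a set of
sites \emph{admissible} if it contains no clique of the form $\{(z_1,1),\dots,(z_K,K)\}$.

\emph{Marginal laws.} Let $\nu_0$ be a probability on $\{0,\dots,K-1\}$ with full support and
$1-\nu_0(0)=\epsilon_\Delta/2$. Let $L_0,\dots,L_{K-1}$ be the Lagrange basis polynomials for these
$K$ points, and for real $u$ put $\nu_u(j)=\int L_j(t-u)\,\nu_0(dt)$. For every polynomial $f$ of degree
at most $K-1$, interpolation of $f(\cdot+u)$ gives
\begin{equation}\label{eq:match}
\sum_j\nu_u(j)f(j+u)=\int f\,d\nu_0.
\end{equation}
In particular the weights sum to one. By continuity there is $\beta_*\in(0,1]$ such that, for
$|u|\le\beta_*$, all weights are positive and $1-\nu_u(0)\le\epsilon_\Delta$. For $\omega=(z,k)$ put
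$\pi_\omega=1-\nu_{\beta_z}(0)$, and write $\pi^S=\prod_{\omega\in S}\pi_\omega$.

\emph{The support of the array.} For a set $S$ of sites define
\[
\Pi(S)=\pi^S\sum_{T:\,T\cap S=\emptyset}w_S(T),\qquad
w_S(T)=(-1)^{|T|}\pi^T\,\ind\{S\cup T\text{ is admissible}\}.
\]
If $S$ is not admissible, then $\Pi(S)=0$. If it is, then $w_S(\emptyset)=1$ and
$|w_S(T)|\le\epsilon_\Delta^{|T|}$. A clique cannot meet two disjoint sets with no edge between them,
so $w_S$ is multiplicative over such sets. Lemma \ref{l:zero} gives $\Pi(S)>0$. By M\"obius
inversion,
\begin{equation}\label{eq:incl}
\sum_{S\supset T}\Pi(S)=\pi^T\,\ind\{T\text{ is admissible}\}.
\end{equation}
Taking $T=\emptyset$ shows that $\Pi$ is a probability.

Draw $S$ from $\Pi$. Set $\xi^\beta_{z,k}=0$ outside $S$. On $S$, draw the entries independently,
from $\nu_{\beta_z}$ conditioned to be nonzero. Property (i) holds because $S$ is admissible. The
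inclusion probabilities \eqref{eq:incl} determine the law of $S$ on any collection of sites, and they
factor over two collections with no edge between them. This proves (ii). Every set of at most $K-1$
sites is admissible. Hence any $K-1$ entries are independent, with marginal laws $\nu_{\beta_z}$. A
monomial of degree at most $K-1$ involves at most $K-1$ entries, so (iii) follows from
\eqref{eq:match}.
\end{proof}

\subsection{Proof of Lemma \ref{l:compare}}

\begin{proof}
Constants in this proof do not depend on $\epsilon$. Put $A=\epsilon r_n$ and $\rho=A/\tau$, so that
\[
\rho^2=nb^DA^2\le1,\qquad N\rho^{2K}=\epsilon^{2K}.
\]
Call a cube active if it belongs to the set in (a) for $g^0$ or $g^1$. Write
$\sigma_l=\sigma(Y_l,X_l)$, and let $\E_i$ denote integration over $g=g^i$ with the data held fixed.
For complex $\zeta$ define
\[
\mathcal L_i(\zeta)=\E_i\prod_{l=1}^n\big(1+\zeta\sigma_l'g(X_l)\big).
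\]
Then $\mathcal L_i(1)$ is the density of $\bar P_i$ with respect to $P_*^{\otimes n}$. With
$\Lambda=\log\mathcal L_1(1)-\log\mathcal L_0(1)$,
\begin{equation}\label{eq:tv}
\mathrm{TV}(\bar P_0,\bar P_1)=\int(1-e^\Lambda)_+\,d\bar P_0\le\int\min(1,|\Lambda|)\,d\bar P_0.
\end{equation}
We bound the last integrand in mean under $P_{g^*}^{\otimes n}$, uniformly over realizations $g^*$
of $g^0$. Under this law the observations are i.i.d., $X_l$ is uniform, and
\begin{equation}\label{eq:smallmean}
\norm{\E[\sigma_l\mid X_l]}=\norm{\E_*[\sigma_l\sigma_l'\mid X_l]\,g^*(X_l)}\le CA.
\end{equation}
Let $\sum_{j\ge1}\Lambda_j\zeta^j$ be the Taylor series of $\log\mathcal L_1-\log\mathcal L_0$ at zero.

\emph{Step 1: a fixed number of terms suffices.} Put $R=(r_n+r_n/\tau)^{-1/2}$. By
\eqref{eq:balance}, $R\ge n^c$. Consider an active cube $\Gamma$ and a possible restriction $g$ of
$g^0$ or $g^1$ to it. The variables $\sigma_l'g(X_l)\ind\{X_l\in\Gamma\}$ are bounded by $CA$, and
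their means and variances are $O(b^DA^2)$. There are at most $CN$ pairs $(\Gamma,g)$. By Bernstein's
inequality and a union bound, with probability $1-o(1)$ all of them satisfy
\[
\Big|\sum_{X_l\in\Gamma}\sigma_l'g(X_l)\Big|\le C(\rho+A)\log n,\qquad
\sum_{X_l\in\Gamma}\big(\sigma_l'g(X_l)\big)^2\le C(\rho^2+A^2)\log n.
\]
Work on this event, and note that $\rho+A\le R^{-2}$. Since $|\log(1+u)-u|\le|u|^2$ for complex
$|u|\le\frac12$, the functions
\[
F_\Gamma(\zeta,g)=\prod_{X_l\in\Gamma}\big(1+\zeta\sigma_l'g(X_l)\big)-1
\]
are $O(R^{-1}\log n)=o(1)$, uniformly in $\Gamma$, $g$ and $|\zeta|\le R$.

Join two active cubes if their distance is at most $C_1b$. This graph has bounded degrees. We have
$\mathcal L_i(\zeta)=\sum_Sw(S)$ with $w(S)=\E_i\prod_{\Gamma\in S}F_\Gamma(\zeta,g)$, and by (b) this
$w$ satisfies the hypotheses of Lemma \ref{l:zero}. Adding the cubes one at a time writes
$\mathcal L_i(\zeta)$ as a product of at most $CN$ analytic factors. Each is within $\frac12$ of one on
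$|\zeta|\le R$, equals one at $\zeta=0$, and is real for real $\zeta$. The sum of their principal
logarithms is an analytic branch of $\log\mathcal L_i$, bounded by $CN$ and real at $\zeta=1$. Cauchy's
estimate gives $|\Lambda_j|\le CNR^{-j}$. As $N$ grows polynomially in $n$, there is a fixed $j_0$
such that, on the event above,
\begin{equation}\label{eq:trunc}
\Lambda=\sum_{j\le j_0}\Lambda_j+o(1).
\end{equation}

\emph{Step 2: structure of the remaining terms.} For a vector $e=(e_1,\dots,e_k)$ of positive
integers with sum at most $j_0$, let $G_e$ be the coefficient of $\zeta_1^{e_1}\cdots\zeta_k^{e_k}$ in
\[
\log\E_1\prod_{l=1}^k\big(1+\zeta_l\sigma_l'g(x_l)\big)
-\log\E_0\prod_{l=1}^k\big(1+\zeta_l\sigma_l'g(x_l)\big),
\]
regarded as a function of arbitrary points $x_l$ and vectors $\sigma_l$. Giving each observation its
own variable $\zeta_l$ shows that
\[
\Lambda_j=\sum_{e:\,e_1+\dots+e_k=j}\mathcal U_e,\qquad
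\mathcal U_e=\sum_{l_1<\dots<l_k}G_e\big((X_{l_1},\sigma_{l_1}),\dots,(X_{l_k},\sigma_{l_k})\big).
\]
The functions $G_e$ have three properties.
\begin{itemize}
\item If $k<K$, then $G_e=0$, because the two expectations agree by (c).
\item $G_e$ is a homogeneous polynomial of degree $e_l$ in $\sigma_l$, and
$|G_e|\le C\prod_l(A\norm{\sigma_l})^{e_l}$.
\item $G_e=0$ unless all $x_l$ lie in active cubes and within $kC_1b$ of one another. If a point is
outside the active cubes, its variable $\zeta_l$ does not appear. If the points split into two groups
more than $C_1b$ apart, each logarithm is a sum over the two groups by (b), and has no mixed
coefficient.
\end{itemize}

\emph{Step 3: second moments.} Let $k\ge K$. Expand $\E\,\mathcal U_e^2$ over pairs of index tuples, and
consider a pair with $o$ indexes in common, hence $2k-o$ distinct indexes. Condition on the
regressors. An index that is shared, or whose exponent is at least two, contributes a factor of at
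most $CA^2$. For any other index $l$, the product of the two functions is linear in $\sigma_l$.
Integrating out $Y_l$ replaces $\sigma_l$ by its conditional mean, so by \eqref{eq:smallmean} this index
also contributes at most $CA^2$. The conditional expectation is therefore at most $CA^{2(2k-o)}$ in
absolute value.

If $o\ge1$, it vanishes unless all $2k-o$ regressors lie in active cubes and within $Cb$ of one
another. This has probability at most $CNb^{D(2k-o)}$. If $o=0$, the corresponding probability is at
most $C(Nb^{Dk})^2$. There are at most $Cn^{2k-o}$ pairs for each $o$. Consequently
\[
\E\,\mathcal U_e^2\le C(N\rho^{2k})^2+C\sum_{o=1}^kN\rho^{2(2k-o)}\le C\epsilon^{2K}.
\]
Only a bounded number of vectors $e$ occur in \eqref{eq:trunc}. Substituting in \eqref{eq:tv} gives
$\mathrm{TV}(\bar P_0,\bar P_1)\le C\epsilon^K+o(1)$.
\end{proof}

\subsection{Proof of Theorems \ref{t:rate}(ii) and \ref{t:multi}(ii)}\label{sec:lower}

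\begin{proof}
Let $X$ be uniform on $\cX$. Let $c_0\in(0,1]$ be a small constant, and let
$0<\epsilon\le\min\{1/K,1/(7\sqrt J)\}$. Write $\mathbf e_1,\mathbf e_2$ for the first two coordinate
vectors of $\R^d$, $\one$ for a vector of ones, $u=x\mathbf e_1$ and $w=x\mathbf e_2$. Put
\[
A=\epsilon r_n,\qquad\delta=\frac{\beta_*A}{2\sqrt J},\qquad
\theta^0=\mathbf e_1,\qquad\theta^1=\frac{\mathbf e_1+\delta\mathbf e_2}{\sqrt{1+\delta^2}}.
\]
Then $\norm{\theta^1-\theta^0}\ge\delta/2$. Also $\delta\le\epsilon b$, because $s\ge1$.

\emph{Step 1: two single-crossing functions.} Choose a smooth $\chi\ge0$ supported in $(-2,2)^D$ with
\[
\sum_{z\in\Z^D}\chi(x-z)=1,\qquad\sum_{z\in\Z^D}z\chi(x-z)=x.
\]
The convolution of $\prod_l(1-|x_l|)_+$ with an even smooth density supported in $(-1,1)^D$ has these
properties. View $z$ as a $J\times d$ matrix, and put
\[
\chi_z(x)=\chi(x/b-z),\qquad\cZ=\{z:\norm{z\mathbf e_1}_\infty\le3,\ \norm{bz}\le2\},\qquad
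\beta_z=\frac{c_0\delta}{A}\,\one'(bz)\mathbf e_2.
\]
Then $|\cZ|\le CN$, and $|\beta_z|\le\beta_*$ on $\cZ$. Define
\[
h^0(x)=c_0\one'u,\qquad h^1(x)=h^0(x)+A\sum_{z\in\cZ}\beta_z\chi_z(x).
\]
If $x\in\cX$ and $\norm u_\infty\le b$, every $z$ with $\chi_z(x)\ne0$ belongs to $\cZ$. Hence
$h^1(x)=c_0\one'(u+\delta w)$ there. Everywhere on $\cX$,
\[
|h^1(x)-c_0\one'(u+\delta w)|\le3\sqrt Jc_0\delta\le3c_0b/7.
\]
If $\norm u_\infty>b$ and the entries of $u+\delta w$ have a common weak sign, then
$|\one'(u+\delta w)|\ge b-\delta\ge6b/7$. Finally, $u+\delta w=\sqrt{1+\delta^2}\,x\theta^1$. It follows
that $(h^i,\theta^i)$ satisfies the inequalities of Assumption \ref{a:multi} for $i=0,1$, provided
$M\ge2/c_0$.

\emph{Step 2: the priors.} Let $\xi^0$ and $\xi^\beta$ be the arrays of Lemma \ref{l:field} for the
zero vector and for $\beta=(\beta_z)$. Define
\[
g^0_k=A\sum_{z\in\cZ}\xi^0_{z,k}\chi_z,\qquad
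g^1_k=A\sum_{z\in\cZ}(\xi^\beta_{z,k}+\beta_z)\chi_z,\qquad
v^i=h^0\one+g^i.
\]
Each $v^i_k-h^i$ is a nonnegative combination of the $\chi_z$, with entries of the array as
coefficients. Suppose that all $K$ of them were positive at some $x$. There would be nonzero entries
at $(z_1,1),\dots,(z_K,K)$ with $\chi_{z_k}(x)\ne0$ for all $k$. Then $\norm{z_k-z_l}_\infty\le3$ for
all $k,l$, contrary to Lemma \ref{l:field}(i). Thus, almost surely,
\begin{equation}\label{eq:exact}
\min_kv^i_k(x)=h^i(x)\qquad\text{for all }x\in\cX.
\end{equation}
The bumps have bounded overlap and $KA\le b^s$. Therefore the $C^s$ norms of $v^i_k$ and $h^i$ are
bounded by a constant that depends only on $s$ and $D$. The functions $g^0,g^1$ satisfy condition (a)
of Lemma \ref{l:compare} by construction. They satisfy (b) and (c) by Lemma \ref{l:field}(ii) and
(iii). The constant $C_1$ does not depend on $\epsilon$.

\emph{Step 3: the outcome distribution.} Since $m_*=\iota(0)$ is interior to the convex hull of $\cY$,
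there is a finitely supported law $\mu$ on $\cY$ with mean $m_*$ and nonsingular covariance $\Sigma$.
For $v$ near zero, the function
\[
1+(y-m_*)'\Sigma^{-1}(\iota(v)-m_*)
\]
is a density with respect to $\mu$. It lies between $\frac12$ and $\frac32$, is affine in $v$, and has
mean $\iota(v)$. Take $c_0$ small enough that, for large $n$, this statement and Assumption
\ref{a:corner} apply to all values of $v^0$ and $v^1$. Give $Y$ this conditional density with
$v=v^i(x)$. By \eqref{eq:exact}, the resulting distribution has $h_0=h^i$. For sufficiently large $M$
it belongs to the subclass in the theorem, with parameter $\theta^i$.

Let $P_*$ correspond to $v=h^0\one$. Because the density is affine in $v$ and bounded below, the
distribution just constructed is $P_{g^i}$ for a bounded $\sigma$ with $\E_*[\sigma\mid X]=0$. By Lemma
\ref{l:compare} we can fix $\epsilon$ so that $\mathrm{TV}(\bar P_0,\bar P_1)\le\frac13$ for large $n$.
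For any estimator, the events $\{\norm{\tilde\theta-\theta^i}<\delta/4\}$, $i=0,1$, are disjoint. Hence
\[
\sup_PP\big(\norm{\tilde\theta-\theta_0}\ge\delta/4\big)
\ge\frac12\sum_{i=0}^1\bar P_i\big(\norm{\tilde\theta-\theta^i}\ge\delta/4\big)
\ge\frac{1-\mathrm{TV}(\bar P_0,\bar P_1)}2\ge\frac13.
\]
This proves the claim, since $\delta$ is a constant multiple of $r_n$.
\end{proof}

\subsection{Proof of Theorem \ref{t:adapt}}

\begin{proof}
Here $J=1$. Fix $\kappa$, and let $b,r_n,\tau,N$ be defined with $\kappa$ in place of $K$. Condition on
the pilot event of Section \ref{sec:upper}, so that the selected coordinates are nonrandom. Call a
node \emph{retained} if $B(x)$ has not been set to zero. Since $a_n=o(1/\log n)$, the minimum of
$m(x)$ at a retained node is attained among the selected coordinates. Hence \eqref{eq:bias} holds at
every retained node, for every $P\in\cP$. Steps 2--4 of Section \ref{sec:upper} apply to the retained
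nodes, and the other nodes contribute zero. Taking a union bound over $\kappa$,
\begin{equation}\label{eq:cover}
\limsup_n\sup_{P\in\cP}P\big(S_n^*(\theta_0)>\gamma\big)\le C/\gamma^2
\end{equation}
for every $\gamma>0$. This proves (i).

For $\kappa=K$, Lemma \ref{l:crit}(ii) applies to $S_n^*\ge S_{n,K}=S_n$. Now let $\kappa<K$ and
$P\in\cP_\kappa(\eta)$. Consider a grid point with $\norm{\theta-\theta_0}\le c_1\eta$, where $c_1$ is a
small constant, and the patch chosen in Step 5. Project its center $a/4$ on $\theta_0^\perp$. Within
$1/(16\sqrt d)$ of the projection there is $x^*\in\theta_0^\perp$ at which the smallest coordinate of
$m$ is zero and the $(\kappa+1)$th smallest is at least $\eta$.

For small $c_1$, the patch contains the ball of radius $c_1\eta$ in $\theta^\perp$ around the projection
of $x^*$ on $\theta^\perp$. By Lipschitz continuity, the gap between those two ordered coordinates is at
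least $\eta/2$ on this ball. The ball contains at least $c_\eta N$ nodes, all of which are retained.
Every retained node of the patch satisfies \eqref{eq:alt} as in Step 5, and the others contribute
zero. Thus \eqref{eq:drift} holds with a constant depending on $\eta$.

The union bound of Step 5 now shows that $S_{n,\kappa}>\gamma$ throughout
$\{Lr_n\le\norm{\theta-\theta_0}\le c_1\eta/2\}$, with probability at least $1-C_\eta/L-o(1)$ for large
$L$. By Lemma \ref{l:crit}(ii), $S_{n,K}>\gamma$ throughout $\{\norm{\theta-\theta_0}>c_1\eta/2\}$ with
probability $1-o(1)$. These statements hold for every fixed $\gamma$, uniformly on $\cP_\kappa(\eta)$.
They give the bound for $\hat{\mathcal C}$ and, with \eqref{eq:cover}, the bound for $\hat\theta^*$.

For the lower bound, apply the construction of Section \ref{sec:lower} with $\kappa$ in place of $K$ and
$\iota(v)=(v_1,\dots,v_\kappa,\eta_0,\dots,\eta_0)$. For small $\eta_0>0$, the point $\iota(0)$ is
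interior to the convex hull of $\cY$, and the smallest coordinate of $\iota(v)$ is $\min_kv_k$ for $v$
near zero. The resulting distributions lie in $\cP_\kappa(\eta)$ for every $\eta\le\eta_0$.
\end{proof}

\subsection{Proof of Theorem \ref{t:sd}}

\begin{proof}
Estimate $F(t\mid x)$ by the pilot kernel regression of $\ind\{y\le t\}$ on $X$, and substitute the
estimate in \eqref{eq:sd} to obtain $\bar h$. The indicators are covered by $O(n^2)$ brackets of
$L_1(P)$ size $n^{-2}$. Treating the positive and negative parts of $\phi$ separately, the argument in
Step 1 of Section \ref{sec:upper} is therefore uniform in $t$. It gives
$\sup_{\norm x\le1/2}|\bar h-h_0|\le Ca_n$ with probability tending to one uniformly on $\cP_\infty$.

Among the points of a finite $a_n$-net of $\Sp$ that pass the sign check, minimize the supremum of
$\bar h$ over the patches \eqref{eq:patch}. Since $h_0$ is Lipschitz, this criterion is at most $Ca_n$ at
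the point nearest to $\theta_0$. By \eqref{eq:geom}, it is at least $c\norm{\theta-\theta_0}-Ca_n$ at every
point that passes the check. The minimizer thus attains $a_n$.

For the lower bound, fix $K\ge2$ and knots $\frac14=t_1<\dots<t_K=\frac34$. For $v\in\R^K$, let
$t\mapsto t-F_v(t)$ be the piecewise linear function that equals $v_k$ at $t_k$ and zero at $0$ and $1$.
Its infimum over $[\frac14,\frac34]$ is $\min_kv_k$, and the derivative $F_v'$ is affine in $v$. If
$v=h\one$ with $|h|\le\frac18$, then $\frac12\le F_v'\le\frac32$.

Use Steps 1 and 2 of Section \ref{sec:lower} with $c_0=1/(8\sqrt J)$, and set
$F(\cdot\mid x)=F_{v^i(x)}$. Because $g^i\to0$ uniformly, this is a distribution function for large $n$.
The resulting law is $P_{g^i}$ for a bounded, conditionally centered $\sigma$. Neither $c_0$ nor the bound
on $\norm{v^i_k}_{C^s}$ depends on $K$, so these laws belong to $\cP_\infty$ for all $M$ above a threshold
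that does not depend on $K$. The argument in Step 3 shows that $n^{-s/(2s+Jd_K)}$ is a lower bound on
$\cP_\infty$. Since $K$ is arbitrary and $Jd_K\to D$, the theorem follows.
\end{proof}

\end{document}
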